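# An Alexandrov Type Theorem for Convex Set-Valued Maps in Finite Dimensions and Applications to Duality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ be a locally bounded cone-convex map with nonempty values, from an open convex subset of $R^n$ to $R^p$, $p\ge 2$. We determine how accurately the weak epiderivative approximates $F$ along the whole efficient frontier. For $1\le s<2$ and almost every $x$, the scalarized error is $o(|u|^s)$ outside an exceptional set of efficient points and weights. This set is empty if $s\le 4/(p+1)$, and otherwise has zero Hausdorff measure in dimension $p+1-4/s$. A Baire typical bounded map with convex graph attains this dimension for all $s$ between $\max\{1,4/(p+1)\}$ and $2$ at once. For two objectives, the order $4/3$ thus replaces the order $2$ of Alexandrov's theorem. We also construct a cone-convex map which has, at every $x$, Henig minimal points where all higher order weak epiderivatives with a nonzero first direction are empty. Finally, we obtain sharp dual error bounds at almost every Slater right-hand side of a convex set-valued program with bounded objective and finite-dimensional objective and constraint spaces.

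**Keywords:** Higher order weak epiderivative; Alexandrov's theorem; Hausdorff dimension; Wolfe type duality; Henig efficiency; Set-valued optimization.

## 1 Introduction

Derivatives of set-valued maps are usually built from tangent sets to the graph [1] or to the epigraph [2]. Chen, Li and Teo [3] defined weak epiderivatives of every order and used them in duality theorems and Kuhn-Tucker conditions for Henig efficiency. Their arguments rest on a one-sided estimate, by which a cone-convex map lies above its epiderivative. Their existence theorem applies on the domain of the relevant tangent set. These results leave open how large the error in the estimate is, and whether higher order tangent sets are nonempty in directions tangent to the boundary of the epigraph. Later work on directional derivatives and on first and second order sensitivity includes [4–6].

For a scalar convex function, Alexandrov's theorem [7] answers both questions: there is a second order expansion almost everywhere. Buczolich and Seuret [8] computed, for a typical convex function, the dimension of the set of points with a given order of approximation. Daniilidis and Quincampoix [9] extended Rademacher's theorem to set-valued maps by means of graphical derivatives. Veselý and Zajíček [10] studied differentiability of saddle functions outside small subsets of the product space.

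A vector problem, however, has a continuum of solutions at each value of the parameter. Alexandrov's theorem gives a null set for each scalarization, and these null sets may cover the whole domain. We know of no earlier determination of the order of approximation that survives along the frontier.

This paper gives that determination for any number $p\ge2$ of objectives, for locally bounded cone-convex maps between finite-dimensional spaces. At almost every parameter, approximation of order $s\in[1,2)$ fails on a part of the frontier of dimension at most
$$p+1-\frac4s .$$
The Hausdorff measure in this dimension vanishes, and there is no failure when the number is nonpositive (Theorem 3.1). For a typical map with convex graph, the same formula gives the dimension of the set of weights of exact order $s$, whenever $\max\{1,4/(p+1)\}\le s\le2$ (Theorem 4.1).

Theorem 3.1 is in the spirit of Dubovitskii's theorem on critical points in almost every level set [11] and of the borderline Morse-Sard theorems in [12–14]. Its proof uses the classical nearest point parametrization of normals (see [15]). The lower bound combines an arrangement of digits modelled on Whitney's example [16] with the Baire saturation method of [8, 17].

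Section 2 contains the definitions. Section 3 proves the upper bound, and Section 4 proves its sharpness. Section 5 treats the nonexistence of higher order weak epiderivatives. Section 6 applies the results to Wolfe type duality and Kuhn-Tucker multipliers.

## 2 Preliminaries and Higher Order Weak Epiderivatives

Euclidean spaces are identified with their duals. We write $B(x,h)$ for an open ball, $\mathcal H^\tau$ for Hausdorff measure and $\dim$ for Hausdorff dimension. The measure $\mathcal H^0$ counts points. Let $p\ge2$, and put
$$k=p-1,\qquad s_p=\max\{1,4/(p+1)\},\qquad \tau(s)=p+1-4/s .$$

Let $C\subset R^p$ be a pointed closed convex cone with dual cone $C^*$. We require $\operatorname{int}C\ne\emptyset$ when weak epiderivatives or duality are discussed. Elsewhere $C=\{0\}$ is allowed. A map $F$ on a convex set is $C$-convex if $\operatorname{epi}(F)=\{(x,y)\mid y\in F(x)+C\}$ is convex. Our standing assumption is the following.

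**(H)** $\Omega\subset R^n$ is nonempty, open and convex, and $F:\Omega\to2^{R^p}$ is $C$-convex and locally bounded, with nonempty values.

**Definition 2.1** ([1, 3]) Let $y\in F(x)$. The $m^{th}$-order contingent (resp. adjacent) set of $\operatorname{epi}(F)$ at $(x,y)$ for $(u_1,v_1),\dots,(u_{m-1},v_{m-1})$ consists of all $(u,v)$ such that, for some (resp. every) sequence $t_j\to0^+$, there are $(u^j,v^j)\to(u,v)$ with
$$(x,y)+\sum_{i=1}^{m-1}t_j^i(u_i,v_i)+t_j^m(u^j,v^j)\in\operatorname{epi}(F).$$
The $m^{th}$-order weak contingent (resp. adjacent) epiderivative assigns to $u$ the weakly minimal points of the section of this set at $u$. Here $v\in P$ is weakly minimal if $P\cap(v-\operatorname{int}C)=\emptyset$.

For $m=1$, both tangent sets equal $T=\operatorname{cl\,cone}(\operatorname{epi}(F)-(x,y))$. We then denote the epiderivative by $D_wF(x,y)$. For $\lambda\in C^*$, the function
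$$\varphi_\lambda(x)=\inf\{\lambda(y)\mid y\in F(x)\}$$
is finite and convex on $\Omega$.

**Proposition 2.1** *Assume (H) and $\operatorname{int}C\neq\emptyset$. If $\lambda\in C^*\setminus\{0\}$, $y\in F(x)$ and $\lambda(y)=\varphi_\lambda(x)$, then $\varphi_\lambda'(x;u)=\inf\lambda(D_wF(x,y)(u))$ for all $u$.*

Proof. The inequality $\lambda(v)\ge\varphi_\lambda'(x;u)$ holds on $\operatorname{epi}(F)-(x,y)$, hence on $T$. The section of $T$ at $u$ contains $(F(x+tu)-y)/t$ for small $t>0$. Thus the infimum of $\lambda$ over this section is $\varphi'_\lambda(x;u)$. Given $v$ in the section and $e\in\operatorname{int}C$, there is a largest $t\ge0$ such that $v-te$ lies in the section. This point is weakly minimal, and $\lambda(v-te)\le\lambda(v)$. □

**Definition 2.2** For $x\in\Omega$, $\lambda\in C^*$ and small $h>0$, the *remainder* and the *order* are
$$r(x,\lambda;h)=\sup\{\varphi_\lambda(x+u)-\varphi_\lambda(x)-\xi(u)\mid |u|\le h,\ \xi\in\partial\varphi_\lambda(x)\},$$
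$$\alpha(x,\lambda)=\sup\{s\ge1\mid r(x,\lambda;h)=O(h^s)\}.$$
The weakly efficient frontier with its weights, and its exceptional part, are
$$N(x)=\{(y,\lambda)\in \operatorname{cl}F(x)\times C^*\mid |\lambda|=1,\ \lambda(y)=\varphi_\lambda(x)\},$$
$$\Sigma_s(x)=\{(y,\lambda)\in N(x)\mid \limsup_{h\to0^+}h^{-s}r(x,\lambda;h)>0\}.$$

We have $r=o(h)$ exactly when $\varphi_\lambda$ is differentiable at $x$. In that case, by Proposition 2.1, $r$ is the error of the epiderivative approximation as measured by $\lambda$. Every unit $\lambda\in C^*$ occurs in $N(x)$. Upper bounds for the size of $\Sigma_s(x)$ pass to its projections, so they apply both to efficient points and to weights.

## 3 An Alexandrov Type Theorem

In this section, we bound $\Sigma_s(x)$ under (H). The problem is local, so we assume $|y|\le R$ on $F(\Omega)$. Put
$$K(x)=\{y\in\operatorname{cl}(F(x)+C)\mid |y|\le R\}.$$
This map has convex graph and compact values. It contains $\operatorname{cl}F(x)$ and has the same functions $\varphi_\lambda$ for $\lambda\in C^*$.

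Fix a facet $Q$ of the cube $[-R-1,R+1]^p$, and identify its affine hull $H$ with $R^k$. Define
$$g(x,w)=\operatorname{dist}(w,K(x)),\qquad (x,w)\in\Omega\times H.$$

**Lemma 3.1** *The function $g$ is convex, and $\nabla_wg(x,\cdot)$ is $1$-Lipschitz. The distribution $\nu=\Delta_xg$ is a nonnegative Radon measure, and $\nabla_x\nabla_wg\in L^2_{loc}(\Omega\times H)$.*

Proof. Convexity follows from that of the graph of $K$, and it implies the assertion on $\nu$. If $y$ is the point of $K(x)$ nearest to $w$, then $|w-y|\ge1$. Hence
$$0\le g(x,w+u)+g(x,w-u)-2g(x,w)\le 2\sqrt{|w-y|^2+|u|^2}-2|w-y|\le|u|^2 .$$
This gives the Lipschitz bound. A mollification $\tilde g$ of $g$ has a positive semidefinite Hessian, so
$$(\partial_{x_i}\partial_{w_l}\tilde g)^2\le\partial^2_{x_i}\tilde g\;\partial^2_{w_l}\tilde g\le\partial^2_{x_i}\tilde g .$$
The right side is bounded in $L^1_{loc}$ as the mollification parameter tends to zero. Weak compactness in $L^2$ finishes the proof. □

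Write $E(V)=\int_V|\nabla_x\nabla_wg|^2$. Fix a smooth, radially nonincreasing function $\chi:R^n\to[0,1]$ which equals $1$ on $B(0,2)$ and has compact support in $B(0,3)$. When $B(x,3h)\subset\Omega$, set
$$f_{x,h}(w)=\int\Delta\chi(z)\,g(x+hz,w)\,dz .$$
The gradient of $f_{x,h}$ is Lipschitz with constant $A=\max\{1,\|\Delta\chi\|_1\}$. Below, $c$ denotes positive constants depending only on $n$, $p$ and the indicated subscripts.

**Lemma 3.2**

**(i)** *$f_{x,h}\ge0$, and for every ball $B\subset H$,*
$$\int_Bf_{x,h}\le h^{2-n}\nu(B(x,3h)\times B),\qquad \int_B|\nabla f_{x,h}|^2\le c\,h^{2-n}E(B(x,3h)\times B).$$

**(ii)** *Let $(y,\lambda)\in N(x)$ and $w=y-t\lambda\in Q$ with $t>0$. Then*
$$r(x,\lambda;h)\le\sup_{|u|\le h,\ \xi\in\partial_xg(x,w)}\{g(x+u,w)-g(x,w)-\xi(u)\}\le c\,f_{x,h}(w).$$

Proof. We first show that, for a convex function $\psi$ on $B(0,3)$, $\xi\in\partial\psi(0)$ and $|z_0|\le1$,
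$$\psi(z_0)-\psi(0)-\xi(z_0)\le c\int\psi\,\Delta\chi .\tag{1}$$
Affine functions integrate to zero against $\Delta\chi$, so we may assume $\xi=0$ and $\psi\ge\psi(0)=0$. The radial derivative of $\psi$ is at least $\psi(z)/|z|$ almost everywhere. Integration by parts gives $\int\psi\Delta\chi\ge\frac13\int|\nabla\chi|\psi$. A subgradient at $z_0$ shows that $\psi\ge\psi(z_0)$ on $B(0,3)\cap\{z\mid z\cdot e\ge1\}$ for some unit vector $e$. The integral of $|\nabla\chi|$ over this set is positive and independent of $e$. This proves (1), and hence $f_{x,h}\ge0$.

For a test function $\eta$ on $H$,
$$\int\eta f_{x,h}=h^{2-n}\int\eta(w)\,\chi((x'-x)/h)\,d\nu(x',w).$$
Also, for almost every $w$,
$$\partial_{w_l}f_{x,h}(w)=-h\int\nabla\chi(z)\cdot(\nabla_x\partial_{w_l}g)(x+hz,w)\,dz .$$
These identities and the Cauchy-Schwarz inequality give (i).

In (ii), we have $g(x',w)\ge\varphi_\lambda(x')-\lambda(w)$ for all $x'$, with equality at $x$. Thus $\partial\varphi_\lambda(x)\subset\partial_xg(x,w)$, and the first inequality follows. The second is (1). □

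The next proposition is the main step. A large value of $f_{x,h}$ either persists on a wide ball, which is expensive for $\nu$, or falls off, which is expensive for the absolutely continuous measure $E$.

**Proposition 3.1** *Let $U\subset\Omega$ be compact, $s\in[s_p,2)$, $\tau=\tau(s)$ and $\varepsilon,\eta>0$. There are $h_0>0$ and countably many sets $B(x_i,a_i)\times B(w_i,\sigma_i)$, with*
$$\sigma_i\le\eta,\qquad\sum_ia_i^n\sigma_i^\tau\le\eta,$$
*which cover every $(x,w)\in U\times Q$ such that $f_{x,h}(w)\ge\varepsilon h^s$ for some $h\in(0,h_0]$.*

Proof. Note that $0\le\tau<k$. Fix $T\ge1$. For a triple $(x,w,h)$ as in the statement, put
$$b=(\varepsilon h^s)^{1/2},\qquad P=B(x,3h)\times B(w,2Tb).$$
For small $h_0$, all such boxes lie in a fixed compact neighborhood $V_0\subset\Omega\times H$ of $U\times Q$. Write $f=f_{x,h}$, so that $f(w)\ge b^2$.

If $f\ge b^2/2$ on $B(w,Tb)$, then the integral of $f$ over this ball is at least $cT^kb^{k+2}$. Otherwise, the mean value theorem gives $w'\in B(w,Tb)$ with $|\nabla f(w')|\ge b/(2T)$. Then $|\nabla f|\ge b/(4T)$ on $B(w',b/(4AT))\subset B(w,2Tb)$. In both cases, Lemma 3.2(i) yields
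$$\varepsilon^{2/s}h^nb^\tau=h^{n-2}b^{k+2}\le c\,T^{-k}\nu(P)+c_TE(P).\tag{2}$$

The box $P$ is a ball of radius $2Tb$ for the metric
$$\max\{2T\sqrt\varepsilon\,(|x-x'|/3)^{s/2},\ |w-w'|\}.$$
In a metric space, every family of balls with bounded radii has a disjoint subfamily whose fivefold enlargements cover its union [18, Theorem 1.2]. We thus obtain countably many disjoint boxes $P_i$ such that the sets $B(x_i,75h_i)\times B(w_i,10Tb_i)$ cover all the points in question. With $V=\bigcup P_i$, summation of (2) gives
$$\sum_i(75h_i)^n(10Tb_i)^\tau\le c_\varepsilon T^{\tau-k}\nu(V_0)+c_{\varepsilon,T}E(V).\tag{3}$$

Choose $T$ so that the first term is at most $\eta/2$. Since $E(V)\le E(V_0)<\infty$, the sum $\sum h_i^nb_i^\tau$ is bounded independently of $h_0$. The Lebesgue measure of $V$ is at most
$$c_T(\sup_ib_i)^{k-\tau}\sum_ih_i^nb_i^\tau,$$
which tends to zero with $h_0$. Hence $E(V)\to0$, and a sufficiently small $h_0$ gives the result. □

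**Theorem 3.1** *Assume (H).*

**(i)** *For each $s\in[s_p,2)$ and almost every $x\in\Omega$,*
$$\mathcal H^{\,p+1-4/s}(\Sigma_s(x))=0 .$$

**(ii)** *If $p\in\{2,3\}$, then for almost every $x\in\Omega$,*
$$\sup\{r(x,\lambda;h)\mid\lambda\in C^*,\ |\lambda|=1\}=o(h^{4/(p+1)}).$$

**(iii)** *For almost every $x\in\Omega$, we have $r(x,\lambda;h)=O(h^2)$ at $\mathcal H^{p-1}$-almost every $(y,\lambda)\in N(x)$.*

Proof. Let $(y,\lambda)\in N(x)$. The ray $y-t\lambda$, $t>0$, leaves the cube at a point $w$ of one of its $2p$ facets, and $y$ is the point of $K(x)$ nearest to $w$. Since $|y-w|\ge1$, the pair $(y,\lambda)=(y,(y-w)/|y-w|)$ is a Lipschitz function of $w$. It therefore suffices to estimate the exceptional points $w$ in one facet $Q$.

Fix $U$ and $\varepsilon$. Apply Proposition 3.1 with $\eta=2^{-l}$, and put
$$\Phi_l(x)=\sum_i\sigma_i^\tau\,1_{B(x_i,a_i)}(x).$$
Then $\sum_l\int\Phi_l<\infty$, so $\Phi_l(x)\to0$ for almost every $x\in U$.

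Fix such an $x$. Consider the set of $w\in Q$ with $f_{x,h}(w)\ge\varepsilon h^s$ for arbitrarily small $h$. For each $l$, it is covered by balls of radii at most $2^{-l}$ whose $\tau$-th powers sum to $\Phi_l(x)$. Hence it is $\mathcal H^\tau$-null. Countably many choices of $U$ and $\varepsilon$, together with Lemma 3.2(ii), give (i).

For $s=4/(p+1)$ we have $\tau=0$, so $\Phi_l(x)$ counts balls and vanishes for large $l$. Thus $f_{x,h}<\varepsilon h^s$ on all of $Q$ for all small $h$. This gives (ii).

Finally, by Alexandrov's theorem, $g$ has a second order expansion at almost every point of $\Omega\times H$. Fubini's theorem and the first inequality of Lemma 3.2(ii) give (iii). □

## 4 Sharpness for Typical Maps

In this section, $\Omega$ is also bounded. Let $\mathcal K$ be the space of maps from $\Omega$ to $R^p$ with convex graph, nonempty compact values and bounded range. It is complete for the supremum over $x$ of the Hausdorff distance. Its members are $C$-convex for every $C$, so we take $C=\{0\}$ and consider all weights.

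The space $\mathcal K$ is closed under pointwise Minkowski sums and positive multiples, and $\varphi_\lambda$ is additive under sums. We write
$$\delta_a^2\varphi(x)=\varphi(x+ae_1)+\varphi(x-ae_1)-2\varphi(x).$$

Let $d=\min\{2,k\}$. For integers $1\le l\le j/2$, put
$$a=2^{-j},\quad b=2^{l-j},\quad M=4^l,\quad \rho=Lb,\qquad L=\begin{cases}2M,&d=1,\\(l+1)2^{l+1},&d=2.\end{cases}$$
For $w\in R^k$, let $w'$ denote its first $d$ coordinates.

**Lemma 4.1** *There are translates $P_i$, $i\in\mathbb Z$, of $\rho\mathbb Z^d$ and a map $K_{j,l}\in\mathcal K$, with range bounded independently of $j$ and $l$, having the following property. Let $w\in[-1,1]^k$, and let $w'$ be within $b/4$ of $P_i$ in the maximum norm. If $x_1=ia$ and $x\pm ae_1\in\Omega$, then*
$$\delta_a^2\varphi_{(w,1)}(x)\ge b^2 .$$

Proof. We first construct $\pi:\{0,\dots,M-1\}\to R^d$ such that
$$|\pi(i)-\pi(i')+L\zeta|^2\ge|i-i'|\qquad\text{for all }\zeta\in\mathbb Z^d.\tag{4}$$
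For $d=1$, take $\pi(i)=i$. For $d=2$, write $i=\sum_{q=0}^{l-1}(\beta_q+2\gamma_q)4^q$ with $\beta_q,\gamma_q\in\{0,1\}$, and set
$$\pi(i)=\sum_{q=0}^{l-1}L_q(\beta_q,\gamma_q),\qquad L_q=(q+1)2^{q+1}.$$
Then $L=L_l$ and $L_q-\sum_{q'<q}L_{q'}=2^{q+2}-2\ge2^{q+1}$. If $\zeta\neq0$, the left side of (4) is therefore at least $4^{l+1}$. If $\zeta=0$ and $q$ is the highest position where the digits of $i$ and $i'$ differ, it is at least $4^{q+1}>|i-i'|$. This proves (4).

Put $t_i=ia$, $\kappa=aM\le1$ and $P_i=b(\pi(i\bmod M)+L\mathbb Z^d)$. Note that $\kappa a=b^2$. We claim that, for $z\in P_i$ and $z'\in P_{i'}$,
$$\kappa|t_i-t_{i'}|-|t_i-t_{i'}|^2\le|z-z'|^2.\tag{5}$$
The left side equals $b^2|i-i'|(1-|i-i'|/M)$. It is nonpositive if $|i-i'|\ge M$. Otherwise it is at most $b^2\min\{|i-i'|,M-|i-i'|\}$. This minimum does not exceed the distance between the residues of $i$ and $i'$, so (4) gives (5).

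For $(t,y)\in R\times R^d$, define
$$\theta(t,y)=\max\Big\{0,\ \sup_{i\in\mathbb Z,\,z\in P_i}\big(\kappa|t-t_i|-|t-t_i|^2-|y-z|^2\big)\Big\},$$
$$\psi(t,y)=t^2+2|y|^2+\theta(t,y).$$
Then $0\le\theta\le1/4$, and $\psi$ is a supremum of convex functions. By (5), $\theta(t_i,z)=0$ for $z\in P_i$. With $\sigma_0=9+\sup_\Omega x_1^2$, let
$$K_{j,l}(x)=\{(-4y,0,\sigma)\in R^d\times R^{k-d}\times R\mid |y|\le2,\ \psi(x_1,y)\le\sigma\le\sigma_0\}.$$
This map belongs to $\mathcal K$, and
$$\varphi_{(w,1)}(x)+2|w'|^2=\min_{|y|\le2}\{x_1^2+2|y-w'|^2+\theta(x_1,y)\}.$$

Choose $z\in P_i$ within $b/4$ of $w'$ in the maximum norm. Then $|z|\le2$ and $|z-w'|^2\le b^2/8$. At $x_1=t_i$, the choice $y=z$ bounds the minimum above by $t_i^2+2|z-w'|^2$. At $x_1=t_i\pm a$, use the term of $\theta$ indexed by $(i,z)$ and the inequality $|y-z|^2\le2|y-w'|^2+2|z-w'|^2$. They bound the minimum below by
$$t_i^2\pm2t_ia+\kappa a-2|z-w'|^2 .$$
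Hence the second difference is at least $2b^2-8|z-w'|^2\ge b^2$. □

The following mass distribution argument is standard (see [19, Chapter 4]).

**Lemma 4.2** *Suppose $0<\sigma_j\le\rho_j/2$, $\rho_j\to0$ and $\log\rho_j/\log\sigma_j\to\vartheta\in[0,1]$. Let $E_j$ be the union of the closed cubes of side $\sigma_j$ centered at the points of a translate of $\rho_j\mathbb Z^d$. Then every closed cube $Q\subset R^k$ carries a probability measure which is concentrated on $\{w\mid w'\in E_j\text{ for infinitely many }j\}$ and vanishes on all sets of dimension less than $k-d+d\vartheta$.*

Proof. First let $k=d=1$, and let $\sigma_0$ be the length of $Q$. Pass to a subsequence, and relabel it, so that
$$\rho_j\le\min\{1,\sigma_{j-1}/4\},\qquad A_j:=\prod_{i=0}^{j-1}\frac2{\sigma_i}\le\log\frac1{\sigma_j}.$$
Starting from $Q$, retain at stage $j$ the intervals of $E_j$ contained in an interval retained at stage $j-1$. Each parent has at least $\sigma_{j-1}/(2\rho_j)$ children. Divide its mass equally among them, and let $\mu$ be the limit measure. An interval of stage $j$ has mass at most $A_j\rho_j$.

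An interval $I$ with $\rho_{j+1}\le|I|<\rho_j$ meets at most two intervals of stage $j$ and at most $3|I|/\rho_{j+1}$ of stage $j+1$. Thus, for $0\le t\le 1$,
$$\mu(I)\le6A_j\rho_j\min\{1,|I|/\sigma_j\}\le6A_j\rho_j\sigma_j^{-t}|I|^t .$$
Hence $\mu(I)=O(|I|^t)$ uniformly in $I$ for $0\le t<\vartheta$, and trivially for $t=0$.

In general, use the same subsequence in each of the first $d$ coordinates and normalized Lebesgue measure in the others. The product gives a ball of radius $h$ mass $O(h^{k-d+dt})$ for these $t$, which proves the lemma. □

**Theorem 4.1** *There is a dense $G_\delta$ set $\mathcal G\subset\mathcal K$ such that every $K\in\mathcal G$ has the following properties. In both, $O$ ranges over the nonempty open subsets of the unit sphere of $R^p$.*

**(i)** *For every $x\in\Omega$, every $s\in[s_p,2]$ and every $O$, the set $\{\lambda\in O\mid\alpha(x,\lambda)\le s\}$ is nonempty and has dimension at least $p+1-4/s$.*

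**(ii)** *For almost every $x\in\Omega$, simultaneously for all $s\in[s_p,2]$ and all $O$, the set $\{\lambda\in O\mid\alpha(x,\lambda)=s\}$ is nonempty and*
$$\dim\{\lambda\in O\mid\alpha(x,\lambda)=s\}=p+1-\frac4s .$$

Proof. By Baire's theorem, it suffices to treat one set $O$ from a countable base. After a rotation, the bi-Lipschitz map $w\mapsto(w,1)/|(w,1)|$ sends a cube $Q\subset[-1,1]^k$ into $O$. The order $\alpha$ is unchanged by positive scaling of $\lambda$.

Let $\mathcal U_j$ be the open neighborhood of radius $j^{-2}4^{-j}/(8\sqrt p)$ of the set
$$\mathcal K+j^{-2}\sum_{1\le l\le j/2}K_{j,l}.$$
The added map has size $O(1/j)$. Therefore $\mathcal G=\bigcap_J\bigcup_{j\ge J}\mathcal U_j$ is a dense $G_\delta$ set.

Let $K\in\mathcal U_j$ and $B(x,3a)\subset\Omega$. Choose $i$ with $|ia-x_1|\le a/2$, and put $x'=x+(ia-x_1)e_1$. Second differences of convex functions are nonnegative. So Lemma 4.1 and the choice of the radius give $\delta_a^2\varphi_{(w,1)}(x')\ge b^2/(2j^2)$, for every $l$ and every $w\in Q$ with $w'$ within $b/4$ of $P_i$. Subtracting a supporting affine function at $x$, we obtain
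$$r(x,(w,1);2a)\ge\frac{b^2}{4j^2}.\tag{6}$$

Now fix $K\in\mathcal G$, $x\in\Omega$ and $s\in[s_p,2]$. Along the infinitely many $j$ with $K\in\mathcal U_j$, take
$$l=\max\{1,\lfloor(2-s)j/2-\sqrt j\rfloor\}.$$
Since $s\ge s_p=4/(d+2)$, we have $\rho\to0$. Moreover,
$$\frac{b^2}{4j^2}=a^{s+o(1)},\qquad\frac{\log\rho}{\log(b/2)}\to\vartheta=1-\frac{4-2s}{ds},\qquad k-d+d\vartheta=\tau(s).$$
Apply Lemma 4.2 with $\sigma_j=b/2$. By (6), the resulting measure is concentrated on weights with $\alpha(x,\lambda)\le s$. It vanishes on sets of dimension less than $\tau(s)$. This proves (i).

For (ii), take $x$ such that Theorem 3.1(i) holds for all rational $s'\in[s_p,2)$. Then $\alpha(x,\cdot)\ge s_p$: this is automatic for $p\ge3$, and follows from $\Sigma_{4/3}(x)=\emptyset$ for $p=2$. Also $\dim\{\alpha(x,\cdot)<s'\}\le\tau(s')$ for these $s'$. Letting $s'$ decrease to $s$ gives the upper bound for $s<2$. For $s=2$, the upper bound is the dimension of the sphere.

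Finally, $\{\alpha(x,\cdot)<s\}$ is empty or is a countable union of sets of dimension less than $\tau(s)$. The measure constructed above is therefore concentrated on $\{\alpha(x,\cdot)=s\}$. This gives the lower bound. □

For two objectives, not even a logarithmic improvement of Theorem 3.1(ii) is possible.

**Proposition 4.1** *Let $p=2$, and let $\omega$ be a positive function with $\omega(h)=o(h^{4/3})$. There is $K\in\mathcal K$ such that, for every $x\in\Omega$, we have $\limsup_{h\to0^+}r(x,\lambda;h)/\omega(h)=\infty$ for a dense set of unit weights $\lambda$.*

Proof. Here $\rho=2^{3l+1-j}$ and $b^2=a^{4/3}(\rho/2)^{2/3}$. Choose $l=l_j$ and $\varepsilon_j>0$ so that $\rho\to0$ and $\varepsilon_j\to0$ slowly enough to ensure $\varepsilon_jb^2/\omega(2a)\to\infty$. Repeat the construction of $\mathcal G$ with the added map $\varepsilon_jK_{j,l_j}$ and the radius $\varepsilon_j4^{-j}/(8\sqrt2)$. Then (6) holds with right side $\varepsilon_jb^2/4$. Lemma 4.2, applied along a subsequence on which the logarithmic ratio converges, gives a weight in $O$ for which this happens infinitely often. □

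## 5 Nonexistence of Higher Order Weak Epiderivatives

In this section, we show that there may be no parameter at which higher order weak epiderivatives exist along the entire frontier. Recall that, when $P+C$ is convex in $R^p$, the Henig minimal points of $P$ are the minimizers over $P$ of the functionals $\lambda\in\operatorname{int}C^*$. This follows by separation from [3, Lemma 2.1].

Fix $e\in\operatorname{int}C$. The set $\Lambda=\{\lambda\in C^*\mid\lambda(e)=1\}$ is compact and convex, of dimension $p-1$.

**Theorem 5.1** *There is a compact-valued map $F$ satisfying (H) on $R^n$ with the following property. For every $x$ and every $\lambda$ in a dense $G_\delta$ subset of $\Lambda$ depending on $x$, there is a Henig minimal point $y\in F(x)$ minimizing $\lambda$ at which the weak contingent and adjacent epiderivatives of every order $m\ge2$ have empty domain, for all $(u_1,v_1),\dots,(u_{m-1},v_{m-1})$ with $u_1\ne0$.*

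Proof. Let $O_j=4^{-j}\mathbb Z+(0,16^{-j})$. Define the convex $C^1$ function $V_j$ by $V_j(0)=V_j'(0)=0$ and $V_j''=4^j1_{O_j}$. Then $|V_j'(t)|\le|t|+1$. Take a linear functional $\ell$ of norm one which is not constant on $\Lambda$, and put
$$\phi(x,\lambda)=\sum_{i=1}^n\sum_{j\ge1}2^{-j}V_j\big(x_i-2^{-j}\ell(\lambda)\big)-n|\lambda|^2 .$$
This function is $C^1$ and convex in $x$. It is strictly concave in $\lambda$, because the double sum has second derivative at most $n$ along unit directions in $\lambda$.

Let $y(x,\lambda)\in R^p$ be the vector determined by
$$\lambda'(y(x,\lambda))=\phi(x,\lambda)+\nabla_\lambda\phi(x,\lambda)\cdot(\lambda'-\lambda)\quad\text{whenever }\lambda'(e)=1 .$$
Set $F(x)=\operatorname{conv}\{y(x,\lambda)\mid\lambda\in\Lambda\}$. This map is compact-valued and locally bounded. By concavity, $\varphi_\lambda(x)=\phi(x,\lambda)=\lambda(y(x,\lambda))$ on $\Lambda$. Separation gives $\operatorname{epi}(F)=\{\gamma\le0\}$, where
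$$\gamma(x,y)=\max_{\lambda\in\Lambda}\{\phi(x,\lambda)-\lambda(y)\}.$$
Thus $F$ is $C$-convex. At $(x,y(x,\lambda))$ the maximum is zero and is attained only at $\lambda$. So $\gamma$ is differentiable there, with gradient $(\xi,-\lambda)$, where $\xi=\nabla_x\phi(x,\lambda)$.

Fix $x$. Consider the $\lambda$ in the relative interior of $\Lambda$ such that, for each $i$, we have $x_i-2^{-j}\ell(\lambda)\in O_j$ for infinitely many $j$. Each single condition is open and has period $2^{-j}$ in $\ell(\lambda)$, so these $\lambda$ form a dense $G_\delta$ set. When the condition holds, the corresponding summand has second derivative $2^j$ near $x_i$. All summands are convex, and hence
$$\lim_{u\to0}\frac{\phi(x+u,\lambda)-\phi(x,\lambda)-\xi(u)}{|u|^2}=+\infty.\tag{7}$$

Let $y=y(x,\lambda)$, which is Henig minimal in $F(x)$. If $\lambda(v_1)>\xi(u_1)$, then $\gamma<0$ at $(x,y)+t(u_1,v_1)+O(t^2)$ for small $t>0$. Both $m^{th}$-order tangent sets are then the whole space, and their sections have no weakly minimal points.

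Suppose instead that $\lambda(v_1)\le\xi(u_1)$. A point of the $m^{th}$-order contingent set would give $t_j\to0^+$ and $u^j=t_ju_1+O(t_j^2)$ with
$$\phi(x+u^j,\lambda)\le\phi(x,\lambda)+\xi(u^j)+O(t_j^2).$$
Since $u_1\ne0$, this contradicts (7). Thus both tangent sets are empty. □

## 6 Wolfe Type Duality and Kuhn-Tucker Multipliers

In this section, we convert the preceding results into error bounds for the dual problem. Let $S$ be a nonempty convex subset of a normed space. Let $\operatorname{int}C\neq\emptyset$, and let $D\subset R^n$ be a pointed closed convex cone with nonempty interior. Let $F:S\to2^{R^p}$ be $C$-convex with $|y|\le R$ on $F(S)$, and let $G:S\to2^{R^n}$ be $D$-convex. Both maps have nonempty values. Consider
$$(\mathrm{SOP}_z)\qquad\min F(x)\quad\text{s.t.}\quad x\in S,\ \ G(x)\cap(z-D)\neq\emptyset .$$

Let $W(z)$ be the image of the feasible set under $F$. The map $W$ satisfies (H) on $\Omega=G(S)+\operatorname{int}D$, the set of right-hand sides at which Slater's condition holds. From now on $\varphi_\lambda$ and $r$ refer to $W$, with $\varphi_\lambda=+\infty$ where $W$ is empty.

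For $\lambda\in C^*$, $\mu\in D^*$ and $\varepsilon\ge0$, put
$$\Psi(z,\lambda,\mu)=\inf\{\lambda(y)+\mu(z'-z)\mid x\in S,\ y\in F(x),\ z'\in G(x)\},$$
$$M_\varepsilon(z,\lambda)=\{\mu\in D^*\mid\Psi(z,\lambda,\mu)\ge\varphi_\lambda(z)-\varepsilon\}.$$
Thus $M_0(z,\lambda)$ is the set of Kuhn-Tucker multipliers of the solutions with weight $\lambda$. The set $M_\varepsilon(z,\lambda)$ consists of the multipliers with duality gap at most $\varepsilon$.

**Remark 6.1** Under the hypotheses of [3, Proposition 3.1] for $F$ and $G$, a feasible point of the higher order Wolfe type dual in [3, Section 5] minimizes the Lagrangian. Its objective value is therefore $\Psi(z,\lambda,\mu)$. So the error bounds below apply to that dual, whatever its order.

**Lemma 6.1** *Let $z\in\Omega$, $0\le\beta\le1/2$ and $s=1/(1-\beta)$. Then $M_0(z,\lambda)\ne\emptyset$, and the following hold as $h,\varepsilon\to0^+$.*

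**(i)** *If $r(z,\lambda;h)=o(h^s)$, then $\operatorname{diam}M_\varepsilon(z,\lambda)=o(\varepsilon^\beta)$. Uniformity in $\lambda$ is preserved.*

**(ii)** *If $\operatorname{diam}M_\varepsilon(z,\lambda)=O(\varepsilon^\beta)$, then $r(z,\lambda;h)=O(h^s)$.*

Proof. For $\mu\in D^*$, we have $\Psi(z,\lambda,\mu)=\inf_\zeta\{\varphi_\lambda(\zeta)+\mu(\zeta-z)\}$. Since $\varphi_\lambda$ is nonincreasing along $D$, its $\varepsilon$-subgradients lie in $-D^*$. Hence $M_\varepsilon=-\partial_\varepsilon\varphi_\lambda(z)$, which is nonempty. Fix $\xi_0\in\partial\varphi_\lambda(z)$.

For $\xi\in\partial_\varepsilon\varphi_\lambda(z)$ and $|u|\le h$, we have $(\xi-\xi_0)(u)\le r(z,\lambda;h)+\varepsilon$. Therefore
$$\operatorname{diam}M_\varepsilon\le2\,\frac{r(z,\lambda;h)+\varepsilon}{h}.\tag{8}$$
In case (i), the choice $h=T\varepsilon^{1/s}$ gives $\limsup\varepsilon^{-\beta}\operatorname{diam}M_\varepsilon\le2/T$ for every $T>0$.

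For (ii), let $|u|\le h$ and $\xi\in\partial\varphi_\lambda(z+u)$. Then $\xi\in\partial_\varepsilon\varphi_\lambda(z)$ with $\varepsilon=h|\xi-\xi_0|=O(h)$. The hypothesis gives $|\xi-\xi_0|=O((h|\xi-\xi_0|)^\beta)$, that is, $|\xi-\xi_0|=O(h^{s-1})$. Since $\varphi_\lambda(z+u)-\varphi_\lambda(z)-\xi_0(u)\le h|\xi-\xi_0|$, the claim follows. □

**Theorem 6.1** *(Dual error bounds) Let $\beta_p=\max\{0,(3-p)/4\}$. Under the assumptions of this section, the following hold.*

**(i)** *Let $\beta_p\le\beta<1/2$. For almost every $z\in\Omega$, and all unit $\lambda\in C^*$ outside an $\mathcal H^{p-3+4\beta}$-null set depending on $z$, the multiplier is unique and $\operatorname{diam}M_\varepsilon(z,\lambda)=o(\varepsilon^\beta)$.*

**(ii)** *Let $p=2$. For almost every $z\in\Omega$, every unit $\lambda\in C^*$ has a unique multiplier $\mu(\lambda)$. Uniformly in the unit weights,*
$$\operatorname{diam}M_\varepsilon(z,\lambda)=o(\varepsilon^{1/4}),\qquad|\mu(\lambda)-\mu(\lambda')|=o(|\lambda-\lambda'|^{1/4}).$$

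**(iii)** *For all $n$, $p$, $C$ and $D$ as above, there is such a problem with $B(0,1)\subset\Omega$ and the following property. For every $z\in B(0,1)$ and every $\beta\in(\beta_p,1/2]$, the bound $\operatorname{diam}M_\varepsilon(z,\lambda)=O(\varepsilon^\beta)$ fails on a set of unit weights $\lambda\in\operatorname{int}C^*$ of dimension at least $p-3+4\beta$. Each of these weights supports a Henig minimal solution.*

Proof. With $s=1/(1-\beta)$, we have $\tau(s)=p-3+4\beta$, and $\beta=\beta_p$ corresponds to $s=s_p$. Theorem 3.1 and Lemma 6.1(i) give (i) and the first estimate in (ii). Replacing $\lambda'$ by $\lambda$ changes each of $\varphi_{\lambda'}(z)$ and $\Psi(z,\lambda',\mu(\lambda'))$ by at most $R|\lambda-\lambda'|$. Thus $\mu(\lambda')\in M_{2R|\lambda-\lambda'|}(z,\lambda)$, which gives the second estimate.

For (iii), take $K\in\mathcal G$ on $B(0,2)$, and denote its scalarizations by $\varphi^K_\lambda$. Choose $e\in\operatorname{int}C$ and a linear functional $\ell$ with $\ell(\zeta)\ge|\zeta|$ on $D$. Let $S$ be the graph of $K$ over $B(0,1)$, and define
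$$F(\zeta,y)=\{y-T\ell(\zeta)e\},\qquad G(\zeta,y)=\{\zeta\}.$$
For unit $\lambda\in C^*$, the functions $\varphi_\lambda^K$ have a common Lipschitz constant on $B(0,1)$, and $\lambda(e)$ is bounded away from zero. For large $T$, all the functions $\varphi^K_\lambda-T\lambda(e)\ell$ are therefore nonincreasing along $D$ on $B(0,1)$. Consequently
$$\varphi_\lambda(z)=\varphi_\lambda^K(z)-T\lambda(e)\ell(z),\qquad z\in B(0,1),$$
and this value is attained because $K(z)$ is compact. In particular, $W$ and $K$ have the same remainders there.

By Lemma 6.1(ii), the error bound fails whenever $\alpha(z,\lambda)\le s'$ for some $s'\in[s_p,s)$. By Theorem 4.1(i), the unit weights in $\operatorname{int}C^*$ with $\alpha(z,\lambda)\le s'$ form a set of dimension at least $\tau(s')$. Letting $s'$ increase to $s$ proves (iii). □

**Remark 6.2** With one objective, Alexandrov's theorem and (8) give the dual error bound with exponent $1/2$ at almost every $z\in\Omega$. By Theorem 6.1, the best exponent that can be guaranteed for all Henig minimal solutions at almost every $z$ is $1/4$ with two objectives. With three or more objectives, no positive exponent can be guaranteed.
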